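# Differentiating Partial Wasserstein Losses at Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial distribution matching fits a parametric measure to part of a reference measure by minimizing a partial Wasserstein-1 (PW) discrepancy. Wang et al. proved that this loss is differentiable almost everywhere, and gave a gradient formula that holds when both of its sides exist. We prove that the loss has directional derivatives at *every* parameter, and we compute them. The conditions are that the transformation has one-sided derivatives and that the mass shared by the two measures is rectifiable. This covers every ReLU network and every source distribution when the reference consists of points and densities on manifolds. Under the same conditions, a completed gradient formula holds for all optimal potentials and plans outside countably many Lipschitz hypersurfaces. For arbitrary measures, we show that the non-differentiability set is meagre but can have full Hausdorff dimension.

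## 1 Introduction

Partial distribution matching aligns a fraction of a transformed source measure $\beta_\theta=(\mathcal T_\theta)_\#\beta$ with a fraction of a reference measure $\alpha$. The partial Wasserstein adversarial network of Wang, Xue, Lei, Jörnsten and Xia [1] does this by gradient descent on a PW discrepancy $L(\theta)$, where $\theta\in\mathbb R^p$. Their main results [1, Theorems 1 and 2] give a Kantorovich–Rubinstein (KR) dual with an optimal potential $f$. They also state that $L$ is differentiable almost everywhere, and that

$$\nabla L(\theta)=-\int\nabla_\theta(f\circ\mathcal T_\theta)\,d\beta \tag{1}$$

whenever both sides exist.

Two difficulties remain. First, a null set of parameters can contain every minimizer and the whole training path. Second, the right side of (1) can be undefined for every parameter and every optimal potential [7]. For smooth costs one can differentiate the primal problem instead [8]. The cost $|x-y|$, however, is singular on mass that is already aligned, and there the primal formula can give the wrong value (Sec. 4.2).

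We resolve both difficulties by analyzing the aligned mass at the scale of the displacement. This mass can be rematched along the tangent planes of the data, and the best rematching has an explicit cost. Our contributions are as follows.

- **A derivative at every parameter.** For rectifiable overlaps, we express each directional derivative of $L$ as a saddle value over optimal potentials and plans (Theorem 1). We assume no uniqueness, no separation of supports and no regularity of densities.
- **An exceptional set of codimension one.** Outside countably many Lipschitz hypersurfaces, $L$ is differentiable and a completed form of (1) holds for every optimal potential and plan (Theorem 2).
- **Arbitrary measures and sharpness.** Without rectifiability, the non-differentiability set is still meagre (Theorem 3), but it can have dimension $p$. With rectifiability, dimension $p-1$ is attained (Theorem 4).

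Sec. 2 discusses earlier work and Sec. 3 recalls the duality. Sec. 4 states the theorems, Secs. 5 and 6 apply them to the two tasks of [1], and Sec. 7 concludes. The theorems are proved in Appendix A.

## 2 Related Works

### 2.1 Duality and Gradients of Transport Losses

Optimal partial transport was developed in [2, 3], and KR duals for its variants appear in [1, 4, 5]. Formula (1) goes back to the Wasserstein GAN (WGAN) [6]. Houdard et al. [7] showed that it can be vacuous and repaired it by entropic regularization. Le [8] described the Clarke subdifferential of unregularized losses through optimal plans, under smoothness assumptions that exclude the distance cost and nonsmooth networks.

Our theorems treat these two excluded cases without regularization. Saddle formulas for derivatives of value functions are classical [9], but they need an equidifferentiability property that fails here.

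### 2.2 Tangent Spaces and Exceptional Sets

Tangential gradients of Lipschitz functions with respect to a measure are studied in [10, 11]. Our Lemma 1 is an elementary instance of that theory. Arroyo-Rabasa, Aussedat and Bouchitté [12] relate small displacements of a general measure, measured in the KR norm, to the normal part of the velocity. Aussedat [13] studies small shifts of measures on the line. These two works compare a measure with its own perturbation. We allow two different measures, omitted mass and non-injective maps, so local rematching interacts with long-range transport. To our knowledge, the resulting formula is new even for $\mathcal W_1$.

Nekvinda and Zajíček [14] showed that countably many Lipschitz hypersurfaces cover the points where a Lipschitz map is directionally differentiable but not differentiable. Lemma 4 adapts their result to a subspace of the variables.

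## 3 Preliminaries on PW Divergences

Let $\Omega\subset\mathbb R^d$ and $\Omega'$ be compact subsets of Euclidean spaces. They carry finite measures $\alpha$ and $\beta$, of masses $m_\alpha$ and $m_\beta$. Let $X:\Omega'\to\Omega$ be Borel.

A *plan* is a non-negative measure $\pi$ on $\Omega\times\Omega'$ with marginals $\pi^1\le\alpha$ and $\pi^2\le\beta$. A *potential* is a 1-Lipschitz function $f:\mathbb R^d\to[-h,0]$. There are two types of PW divergence.

- **Mass type $\mathcal L_{M,m}$.** Plans have a fixed mass $0<m\le\min(m_\alpha,m_\beta)$, and $h\ge0$ is a dual variable. Put
$$\mathbf P_X(\pi)=\int|x-X(y)|\,d\pi,\qquad \mathbf D_X(f,h)=\int f\,d\alpha-\int f\circ X\,d\beta+h(m-m_\beta).$$
- **Distance type $\mathcal L_{D,h}$.** Plans have any mass, and $h>0$ is fixed. Put
$$\mathbf P_X(\pi)=\int\big(|x-X(y)|-h\big)\,d\pi,\qquad \mathbf D_X(f,h)=\int f\,d\alpha-\int f\circ X\,d\beta-hm_\beta.$$

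We use the following result of [1, Theorems 1 and 2, Propositions 1 and 2]. For both types, the divergence between $\alpha$ and $X_\#\beta$ is

$$V(X)=\min\mathbf P_X=\max\mathbf D_X, \tag{2}$$

and both extrema are attained. Our conventions give the same values as those of [1]. Indeed, plans lift from $\Omega\times\Omega$ by disintegrating $\beta$, mass in excess of $m$ can be discarded, and potentials extend from $\Omega$ by Lipschitz extension and clipping.

## 4 The Main Results

### 4.1 Problem Formulation

Let $\Theta\subset\mathbb R^p$ be open. Let $L(\theta)=V(\mathcal T_\theta)$, for either type of divergence. We write $\Pi^*_\theta$ and $\mathcal F^*_\theta$ for the sets of optimal plans and potentials. The following standing assumption is weaker than that of [1].

**Assumption 1.** Each $\mathcal T_\theta:\Omega'\to\Omega$ is Borel. Each parameter has a neighborhood and a constant $\Delta$ such that $|\mathcal T_\theta(y)-\mathcal T_{\theta'}(y)|\le\Delta|\theta-\theta'|$ in that neighborhood, for all $y$.

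We call a finite measure $\mu$ *rectifiable* if it is a countable sum of measures $\mu_i\ll\mathcal H^{k_i}|_{M_i}$, where $M_i\subset\mathbb R^d$ is a $C^1$ submanifold of dimension $k_i\in\{0,\dots,d\}$. The dimensions may differ. This class is closed under countable sums of finite total mass, and under passing to absolutely continuous measures.

Remove from each $M_i$ the manifolds of lower dimension and the earlier ones of equal dimension. This gives disjoint Borel sets $E_i\subset M_i$ that carry $\mu$, with $\mu|_{E_i}\ll\mathcal H^{k_i}$. For $x\in E_i$, let $\tau(x)$ be the tangent space of $M_i$. Up to a $\mu$-null set, it does not depend on the representation. Write $z^\perp$ for the component of $z$ normal to $\tau(x)$.

By Rademacher's theorem on $M_i$, a 1-Lipschitz function $f$ has, for $\mu$-a.e. $x$, a tangential gradient $\nabla^\tau f(x)\in\tau(x)$ of norm at most one. It satisfies

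$$|f(x+z)-f(x)-\nabla^\tau f(x)\cdot z|\le|z^\perp|+o(|z|). \tag{3}$$

**Definition 1.** A parameter $\theta$ is *regular* if:

- **(R1)** for $\beta$-a.e. $y$, the limit $\mathcal T'_\theta(y;v)=\lim_{t\downarrow0}(\mathcal T_{\theta+tv}(y)-\mathcal T_\theta(y))/t$ exists for all $v$;
- **(R2)** the overlap $\alpha\wedge\beta_\theta$, which is the largest measure below both $\alpha$ and $\beta_\theta$, is rectifiable.

By the chain rule, (R1) holds everywhere for finite compositions of $C^1$ maps and maxima. Condition (R2) holds if *either* $\alpha$ or $\beta_\theta$ is rectifiable, or if the two are mutually singular.

### 4.2 Derivatives of PW Divergences

Let $\theta$ be regular and let $\tau$ refer to the overlap. Put $X=\mathcal T_\theta$ and $\Sigma=\{(x,y):x=X(y)\}$. For a bounded Borel field $u$ on $\Omega'$, define $\Psi(f,\pi;u)=\int\psi_f\,d\pi$, where

$$\psi_f(x,y)=\begin{cases}\dfrac{X(y)-x}{|X(y)-x|}\cdot u(y)&\text{off }\Sigma,\\[2mm] -\nabla^\tau f(x)\cdot u(y)+\sqrt{1-|\nabla^\tau f(x)|^2}\;|u(y)^\perp|&\text{on }\Sigma.\end{cases} \tag{4}$$

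The first marginal of $\pi|_\Sigma$ is at most $\alpha\wedge\beta_\theta$, so $\psi_f$ is defined $\pi$-a.e.

**Theorem 1.** *For every regular $\theta$ and every $v\in\mathbb R^p$, the derivative $L'(\theta;v)=\lim_{t\downarrow0}(L(\theta+tv)-L(\theta))/t$ exists. With $u=\mathcal T'_\theta(\cdot\,;v)$,*

$$L'(\theta;v)=\max_{f\in\mathcal F^*_\theta}\inf_{\pi\in\Pi^*_\theta}\Psi(f,\pi;u)=\min_{\pi\in\Pi^*_\theta}\sup_{f\in\mathcal F^*_\theta}\Psi(f,\pi;u). \tag{5}$$

For example, let $\alpha=\beta$ be uniform on a horizontal unit segment in the plane, and let $\mathcal T_\theta(y)=y+\theta$. If $m=1$, then (5) gives
$$L'(0;v)=\max_{|q|\le1}\big(-qv_1+\sqrt{1-q^2}\,|v_2|\big)=|v|.$$
If $m<1$, it gives $m|v_2|$ (see Corollary 2). In the second case, differentiating with an optimal plan held fixed gives $m|v|$, and differentiating with the optimal potential held fixed gives $0$. Neither envelope formula is correct.

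Call a subset of $\mathbb R^p$ *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. Thin sets have Hausdorff dimension at most $p-1$, and they are countable when $p=1$.

**Theorem 2.** *There is a thin set $N$ such that $L$ is differentiable at every regular $\theta\notin N$. For such $\theta$, take any $f\in\mathcal F^*_\theta$ and any $\pi\in\Pi^*_\theta$. Let $A_f$ be the set of $y$ for which $\theta'\mapsto f(\mathcal T_{\theta'}(y))$ is differentiable at $\theta$. Then*

$$\nabla L(\theta)=-\int_{A_f}\nabla_\theta(f\circ\mathcal T_\theta)\,d\beta+\int_{\Omega\times A_f^c}\nabla_\theta|x-\mathcal T_\theta(y)|\,d\pi, \tag{6}$$

*and the second integrand exists $\pi$-a.e. on its domain. Moreover, $(\mathcal T_\theta)_\#(\beta|_{A_f^c})\perp\alpha$.*

In particular, (1) itself holds for every optimal potential at these parameters when $\beta_\theta\ll\alpha$, even if both measures live on a surface.

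In general the second term of (6) is needed. Take $\beta_\theta=\delta_\theta$, $\alpha=a\delta_{x_1}+(1-a)\delta_{x_2}$ and $m=1$ in the plane, a weighted version of the example in [7]. The optimal potentials do not depend on $a\in(0,1)$, whereas the gradient does.

### 4.3 Arbitrary Measures and Sharpness

**Theorem 3.** *Let $\alpha$ and $\beta$ be arbitrary, and let (R1) hold at every parameter. Then the non-differentiability set of $L$ is meagre, as well as Lebesgue null.*

Some condition like (R1) is necessary. With $\alpha=\beta=\delta_0$ and $\mathcal T_\theta\equiv g(\theta)$, every bounded non-negative Lipschitz function $g$ is a PW loss, and such a function can be non-differentiable on a residual set. The next theorem shows that (R2) cannot be dropped from Theorems 1 and 2 either.

**Theorem 4.** *(a) There are finite point sets for which the loss under translations is non-differentiable on a hyperplane.*

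*(b) Let $\omega$ be any Hausdorff gauge with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are compactly supported measures on $\mathbb R$ such that, for $\mathcal T_\theta(y)=y+\theta$, the derivative $L'(\theta;1)$ fails to exist on a set of positive $\mathcal H^\omega$ measure.*

Taking $\omega(r)=r\log(1/r)$ for small $r$ and adding inactive parameters gives an exceptional set of dimension $p$.

### 4.4 Connections with WGAN

For $m=m_\alpha=m_\beta$, the loss is $\mathcal W_1(\alpha,\beta_\theta)$. Theorems 1–3 therefore also strengthen [6, Theorem 3]. In addition, Theorem 2 can be applied with $p=1$ to the family $\mathcal T_{\theta(t)}$, which gives a statement about each individual training path.

**Corollary 1.** *Let $\theta(t)$ be a piecewise $C^1$ path of regular parameters. For all but countably many $t$, the function $L(\theta(t))$ is differentiable, and (6) holds with all derivatives taken in $t$.*

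## 5 Application I: Point Set Registration

The rigid and non-rigid transformations of [1] are smooth in $\theta$. Point sets, surface measures on meshes, uniform noise and their sums are rectifiable. Hence every parameter is regular, including those of exact alignment.

**Corollary 2.** *For the mass type, let $\theta$ be regular and $m<(\alpha\wedge\beta_\theta)(\Omega)$. Then $L(\theta)=0$ and*

$$L'(\theta;v)=\min\Big\{\int|\mathcal T'_\theta(y;v)^\perp|\,d\gamma:\ 0\le\gamma\le\beta,\ (\mathcal T_\theta)_\#\gamma\le\alpha,\ \gamma(\Omega')=m\Big\}.$$

*Proof.* The divergence vanishes for the mass $m$ and for the mass $m'=(\alpha\wedge\beta_\theta)(\Omega)$. If $(f,h)$ is optimal for $m$, duality for $m'$ gives $h(m'-m)\le0$. So $h=0$ and $f=0$. The optimal plans are the measures $(\mathcal T_\theta,\mathrm{id})_\#\gamma$ with $\gamma$ as above. Now apply (5). ∎

For surfaces, this is a trimmed $\ell^1$ form of the point-to-plane objective of [16]. Since $L$ is locally Lipschitz, the corollary also gives an identifiability criterion. The loss grows at least linearly near $\theta$ if and only if no nonzero $v$ moves a mass $m$ of the overlap tangentially.

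## 6 Application II: Partial Domain Adaptation

In this task $\mathcal T_\theta$ is a ReLU feature extractor, and $\alpha$ is produced by a frozen copy $\mathcal T_{\widehat\theta}$. The derivative is needed at the single point $\theta=\widehat\theta$, about which an almost-everywhere theorem for fixed $\alpha$ says nothing.

Theorem 1 applies at this point whenever one of the two input distributions is discrete or has a Lebesgue density. Indeed, the network is affine in its input on each of finitely many pieces. An affine image of a measure with a density has a density on an affine subspace. The corresponding feature distribution is therefore rectifiable, however degenerate the weights are.

## 7 Conclusion

For rectifiable overlaps, we computed the directional derivatives of both PW losses at every parameter and confined the failure of the completed gradient formula to a set of codimension one. For general measures, the non-differentiability set is meagre but can have full dimension. These results concern exact optimizers. The effect of an approximately trained potential on (5) and (6) is not addressed here.

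## Appendix A: Theoretical Results

Sec. A.1 collects four elementary facts. Secs. A.2–A.5 prove Theorems 1–4 in order.

### A.1 Notation and Basic Facts

**(F1) Duality gap.** For both types, $\mathbf P_X(\pi)-\mathbf D_X(f,h)$ equals

$$\int\big(|x-X(y)|-f(x)+f(X(y))\big)d\pi+\int(-f)\,d(\alpha-\pi^1)+\int(f\circ X+h)\,d(\beta-\pi^2).$$

All three integrands are non-negative. For optimizers, each vanishes almost everywhere for its measure.

**(F2) Stability.** The quantities $\mathbf P_X(\pi)$, $\mathbf D_X(f,h)$ and $V(X)$ are 1-Lipschitz in $X\in L^1(\beta)$. The plans form a weakly compact set. Approximating $X$ in $L^1(\beta)$ by continuous maps shows that $\mathbf P_X$ is weakly continuous on this set.

For the mass type, an optimal pair can be chosen with $h\le\operatorname{diam}\Omega$. To see this, put $a=-\max_\Omega f$ and $b=h+\min_\Omega f$. Replace $(f,h)$ by $(f+a,h-a-b)$, clipping outside $\Omega$. This raises $\mathbf D_X$ by $a(m_\alpha-m)+b(m_\beta-m)\ge0$.

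Whenever we select a sequence of optimal potentials, we make this choice. By compactness and Arzelà–Ascoli, if $X_n\to X$ in $L^1(\beta)$, then optimizers for $X_n$ have a subsequence converging to optimizers for $X$. Plans converge weakly, and potentials converge locally uniformly.

**(F3) Decomposition.** Let $\mu=\alpha\wedge X_\#\beta$. Taking densities with respect to $\alpha+X_\#\beta$ gives a Borel partition $\Omega=S\cup S_\alpha\cup S_\beta$ with $\alpha(S_\beta)=X_\#\beta(S_\alpha)=0$. On $S$, the measures $\alpha$, $X_\#\beta$ and $\mu$ have the same null sets. For every plan $\pi$, almost every $(x,y)$ with $X(y)\notin S$ lies off $\Sigma$.

**(F4) Local rematching.** Let $\tau$ be a subspace and let $q\in\tau$ with $|q|\le1$. Then

$$H(q,u):=-q\cdot u+\sqrt{1-|q|^2}\,|u^\perp|=\inf_{z\in\tau}\big(|u-z|-q\cdot z\big).$$

Indeed, write $z=u-u^\perp+w$ with $w\in\tau$. Cauchy–Schwarz gives
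$$\sqrt{|w|^2+|u^\perp|^2}\ge q\cdot w+\sqrt{1-|q|^2}\,|u^\perp|.$$
If $|q|<1$, equality holds at $w=q|u^\perp|/\sqrt{1-|q|^2}$. If $|q|=1$, the gap tends to zero along $w=sq$ as $s\to\infty$. The infimum formula shows that $H$ is 1-Lipschitz in $u$, so $|H(q,u)|\le|u|$.

### A.2 Directional Derivatives

We prove a statement for general perturbations, which is needed again in Sec. A.3.

**Proposition 1.** *Let $X,X_t:\Omega'\to\Omega$ be Borel maps, with $\mu=\alpha\wedge X_\#\beta$ rectifiable. Suppose that $u_t=(X_t-X)/t$ is bounded by $\Delta$ and converges $\beta$-a.e. to $u$ as $t\downarrow0$. Then $\Psi(\cdot,\cdot\,;u)$ has a saddle point on the optimizers for $X$, and $(V(X_t)-V(X))/t$ converges to the saddle value.*

In the next three lemmas $t_n\downarrow0$, and we abbreviate $X_n=X_{t_n}$ and $u_n=u_{t_n}$.

**Lemma 1 (Tangential quotients).** *Let $f_n\to f$ locally uniformly, with every $f_n$ 1-Lipschitz. Let $0\le\lambda\le\mu$, and let $z(x)\in\tau(x)$ be bounded and Borel. Then*

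$$\int\frac{f_n(x+t_nz(x))-f_n(x)}{t_n}\,d\lambda\longrightarrow\int\nabla^\tau f\cdot z\,d\lambda.$$

*Proof.* Both integrands are bounded by $|z|$ and are 1-Lipschitz in $z$. We may therefore split $\lambda$ into pieces, approximate $z$ in $L^1(\lambda)$, and approximate $\lambda$ in total variation. Pieces of dimension zero contribute nothing.

This reduces the claim to the case $\lambda=\varphi_\#(\rho\,ds)$ and $z(\varphi(s))=D\varphi(s)b$. Here $\varphi:U\to M_i$ is a $C^1$ chart, $\rho\in C^1_c(U)$, and $b$ is a constant vector. We have $\varphi(s)+t_nD\varphi(s)b=\varphi(s+t_nb)+o(t_n)$, uniformly on the support of $\rho$. So, up to $o(1)$, the left side equals

$$\int f_n(\varphi(s))\frac{\rho(s-t_nb)-\rho(s)}{t_n}\,ds.$$

This converges to $-\int(f\circ\varphi)\,\partial_b\rho\,ds=\int\partial_b(f\circ\varphi)\,\rho\,ds$, as required. ∎

**Lemma 2 (Upper bound).** *Let $f_n$ be optimal for $X_n$, with $f_n\to f$ locally uniformly. For every plan $\pi$ optimal for $X$,*
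$$\limsup_n\frac{V(X_n)-V(X)}{t_n}\le\Psi(f,\pi;u).$$

*Proof.* Apply (F1) to $X_n$, $\pi$ and $f_n$, keeping only the part of the first integral over $\Sigma$. This gives

$$V(X_n)-V(X)\le\int_{\Sigma^c}\big(|x-X_n(y)|-|x-X(y)|\big)d\pi+\int_\Sigma\big(f_n(x)-f_n(x+t_nu_n(y))\big)d\pi.$$

After division by $t_n$, the first integral converges to $\int_{\Sigma^c}\psi_f\,d\pi$ by dominated convergence.

For the second, enumerate $\mathbb Q^d$ and let $z_j(x)$ be the projection of its $j$-th element onto $\tau(x)$. By (F4), the functions $\min_{j\le k}(|u-z_j|-\nabla^\tau f\cdot z_j)$ decrease to $\psi_f$ on $\Sigma$ as $k\to\infty$. Given $\varepsilon>0$, there is thus a finite Borel partition $(\Sigma_j)$ of $\Sigma$ with

$$\sum_j\int_{\Sigma_j}\big(|u-z_j|-\nabla^\tau f\cdot z_j\big)d\pi\le\int_\Sigma\psi_f\,d\pi+\varepsilon.$$

On $\Sigma_j$, use the bound
$$f_n(x)-f_n(x+t_nu_n)\le f_n(x)-f_n(x+t_nz_j)+t_n|u_n-z_j|.$$
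Apply Lemma 1 to the first marginal of $\pi|_{\Sigma_j}$, sum over $j$, and let $\varepsilon\downarrow0$. ∎

**Lemma 3 (Lower bound).** *Let $\pi_n$ be optimal for $X_n$, with $\pi_n\to\pi$ weakly. For every potential $f$ optimal for $X$,*
$$\liminf_n\frac{V(X_n)-V(X)}{t_n}\ge\Psi(f,\pi;u).$$

*Proof.* Pass to a subsequence realizing the lower limit. By (F1) for $X$, $\pi_n$ and $f$, the quotient is at least $\int g_n\,d\pi_n$, where

$$g_n(x,y)=\frac{|x-X_n(y)|-f(x)+f(X(y))}{t_n}\ \ge\ \frac{|x-X_n(y)|-|x-X(y)|}{t_n}\ \ge\ -\Delta. \tag{7}$$

*Step 1: compact sets.* Fix $\varepsilon>0$. By (F3) and the theorems of Lusin and Egorov, choose finitely many compact sets $K_i\subset E_i\cap S$, and compact sets $K_\alpha\subset S_\alpha$ and $K_\beta\subset S_\beta$, with the following properties:

- their union misses less than $\varepsilon$ of $\alpha+X_\#\beta$;
- $\nabla^\tau f$ exists and is continuous on each $K_i$;
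- uniformly for $x,x'\in K_i$, with $\perp$ taken at $x'$,

$$|f(x)-f(x')-\nabla^\tau f(x')\cdot(x-x')|+|(x-x')^\perp|=o(|x-x'|). \tag{8}$$

These compact sets are pairwise disjoint. Put $K=K_\alpha\cup\bigcup_iK_i$. Choose a compact set $K'\subset X^{-1}(K_\beta\cup\bigcup_iK_i)$ on which $X$ and $u$ are continuous and $u_n\to u$ uniformly, and such that $\alpha(K^c)+\beta(K'^c)\le\varepsilon$. Every plan gives mass at most $\varepsilon$ to the complement of $K\times K'$.

*Step 2: a pointwise bound.* We claim that if $(x_n,y_n)\to(x,y)$ in $K\times K'$, along any subsequence of indices, then

$$\liminf g_n(x_n,y_n)\ge\psi_f(x,y). \tag{9}$$

Off $\Sigma$ this follows from (7). On $\Sigma$, the point $x$ lies in some $K_i$. By disjointness, so do $x_n$ and $x'_n=X(y_n)$ for large $n$. Put $z_n=(x_n-x_n')/t_n$ and $q=\nabla^\tau f(x)$. By (8),

$$g_n(x_n,y_n)=|z_n-u_n(y_n)|-q\cdot z_n+o(1)\,|z_n|.$$

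After passing to a further subsequence, one of three cases occurs.

- If $z_n\to z$, then $z\in\tau(x)$ by (8), and (F4) gives (9).
- If $|z_n|\to\infty$ and $z_n/|z_n|\to e$ with $q\cdot e<1$, then $g_n(x_n,y_n)\to+\infty$.
- If $|z_n|\to\infty$ and $z_n/|z_n|\to e$ with $q\cdot e=1$, then $q=e$ is a unit vector. By (7) and convexity of the norm,
$$g_n(x_n,y_n)\ge-\frac{z_n}{|z_n|}\cdot u_n(y_n)\longrightarrow-q\cdot u(y)=H(q,u(y)).$$

This proves (9).

*Step 3: integration.* For $\xi\in K\times K'$, set
$$\phi_k(\xi)=\inf\{g_n(\xi')+k|\xi-\xi'|:\ n\ge k,\ \xi'\in K\times K'\}.$$
These functions are continuous and increase with $k$. They satisfy $-\Delta\le\phi_k\le g_n$ for $n\ge k$, and $\sup_k\phi_k\ge\psi_f$ by (9).

Along a subsequence, $\pi_n|_{K\times K'}$ converges weakly to a measure $\pi'\le\pi$, and $\pi-\pi'$ has mass at most $\varepsilon$. Letting $n\to\infty$ and then $k\to\infty$ gives

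$$\liminf_n\int g_n\,d\pi_n\ge\int\psi_f\,d\pi'-\Delta\varepsilon\ge\Psi(f,\pi;u)-2\Delta\varepsilon.$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Proposition 1 and Theorem 1.** Take any sequence $t_n\downarrow0$. By (F2), along a subsequence the difference quotient converges to some $\ell$, and optimizers for $X_n$ converge to optimizers $\bar f,\bar\pi$ for $X$. Lemmas 2 and 3 give
$$\Psi(f,\bar\pi;u)\le\ell\le\Psi(\bar f,\pi;u)$$
for all optimal $f$ and $\pi$. Hence $(\bar f,\bar\pi)$ is a saddle point with value $\ell$. The saddle value is unique, so $\ell$ does not depend on the sequence. Theorem 1 is the case $X_t=\mathcal T_{\theta+tv}$. ∎

### A.3 The Exceptional Set

In the next lemma we identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}\subset\mathbb R^{p+k}$. The case $k=0$ is contained in [14].

**Lemma 4 (Additivity).** *Let $G$ be a locally Lipschitz map from a neighborhood of $\Theta$ in $\mathbb R^{p+k}$ to a separable Banach space. There is a thin set such that, at every $\theta\in\Theta$ outside it where $G$ has all one-sided directional derivatives,*
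$$G'(\theta;v+w)=G'(\theta;v)+G'(\theta;w)\qquad\text{for all }v\in\mathbb R^p,\ w\in\mathbb R^{p+k}.$$

*Proof.* Work locally, with Lipschitz constant $C$. The derivative is continuous in the direction. So if the identity fails at $\theta$, it fails by more than $8\varepsilon$ for some rational $v\ne0$, $w$ and $\varepsilon>0$.

Choose $a_1,a_2,a_3$ from a fixed countable dense set, and a rational $r>0$, so that the difference quotients at $\theta$ in the directions $v$, $w$, $v+w$ are within $\varepsilon$ of $a_1,a_2,a_3$ for all steps $t\le r$. Then $\|a_3-a_1-a_2\|>5\varepsilon$.

There are countably many choices of these data. Let $Z$ be the set of parameters that share one choice. Suppose that $\theta$ and $\theta'=\theta+tv'$ both lie in $Z$, with $0<t\le r$ and $|v'-v|\le\varepsilon/C$. The increments
$$G(\theta')-G(\theta),\qquad G(\theta'+tw)-G(\theta'),\qquad G(\theta'+tw)-G(\theta)$$
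are then within $2\varepsilon t$, $\varepsilon t$ and $2\varepsilon t$ of $ta_1$, $ta_2$ and $ta_3$. The third is the sum of the first two, which is a contradiction.

Thus the differences of nearby points of $Z$ avoid a fixed open cone around $\pm v$. Every piece of $Z$ of small diameter therefore lies in a Lipschitz graph over $v^\perp$. ∎

**Proof of Theorem 2.** Throughout, $\theta$ is regular. We apply Lemma 4 to countably many maps, and let $N$ be the union of the resulting thin sets.

*Step 1: the velocity is linear.* The map $\theta\mapsto\mathcal T_\theta\in L^1(\beta;\mathbb R^d)$ is directionally differentiable at $\theta$ by dominated convergence. By Lemma 4, outside a thin set, $\mathcal T'_\theta(y;\cdot)$ is additive on rational vectors for a.e. $y$. It is then linear by continuity. A Lipschitz map on $\mathbb R^p$ with a linear directional derivative is differentiable. So $\mathcal T_\theta(y)$ has a Jacobian $J(y)$ in $\theta$ for a.e. $y$.

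*Step 2: the velocity is tangential on the overlap.* The Borel sets $E$ for which $\alpha|_E$ is rectifiable are closed under countable unions. Choose one of maximal $\alpha$-measure. Every rectifiable measure below $\alpha$ is carried by this set. Hence a single family $(M_i,E_i)$ serves for all regular $\theta$.

After subdividing and extending, we may assume that $M_i=\{g_i=0\}$ is an entire $C^1$ graph. Here $g_i$ is $C^1$ on $\mathbb R^d$, and $\ker Dg_i$ is the tangent space along $M_i$. Apply Lemma 4 with $w=-v$ to the map $\theta\mapsto|g_i\circ\mathcal T_\theta|\in L^1(\beta)$. It gives $2|Dg_i(\mathcal T_\theta(y))J(y)v|=0$ for a.e. $y\in\mathcal T_\theta^{-1}(M_i)$.

Let $A=\mathcal T_\theta^{-1}(S)$, with $S$ as in (F3). For a.e. $y\in A$, the range of $J(y)$ thus lies in $\tau(\mathcal T_\theta(y))$. By (3), every potential $f$ satisfies $\beta(A\setminus A_f)=0$ and

$$\nabla_\theta(f\circ\mathcal T_\theta)=J^\top(\nabla^\tau f\circ\mathcal T_\theta)\quad\text{a.e. on }A. \tag{10}$$

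Together with (F3), this proves the singularity assertion and the existence of the second integrand in (6).

*Step 3: complementary slackness.* Let $f$ and $\pi$ be optimal. By (F1), for $(\beta-\pi^2)$-a.e. $y$, the function $\theta'\mapsto f(\mathcal T_{\theta'}(y))$ is minimal at $\theta$. For $\pi$-a.e. $(x,y)$, so is $\theta'\mapsto|x-\mathcal T_{\theta'}(y)|+f(\mathcal T_{\theta'}(y))$. Hence, where $y\in A_f$,

$$\nabla_\theta(f\circ\mathcal T_\theta)=0\quad(\beta-\pi^2)\text{-a.e.},\qquad \nabla_\theta|x-\mathcal T_\theta(y)|=-\nabla_\theta(f\circ\mathcal T_\theta)\quad\pi\text{-a.e. off }\Sigma. \tag{11}$$

Fix $v$ and put
$$a(f)=-\int_A\nabla_\theta(f\circ\mathcal T_\theta)\cdot v\,d\beta,\qquad b(\pi)=\int_{\Omega\times A^c}\nabla_\theta|x-\mathcal T_\theta(y)|\cdot v\,d\pi.$$
By Step 2, the square-root term in (4) vanishes for multiples of $Jv$. So (10) and (11) give, for real $s_1,s_2$,

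$$\Psi\big(f,\pi;(s_1\mathbf 1_A+s_2\mathbf 1_{A^c})Jv\big)=s_1a(f)+s_2b(\pi). \tag{12}$$

*Step 4: independence of the optimizers.* Let $\Lambda(u)=\sup_f\inf_\pi\Psi(f,\pi;u)$, over the optimizers at $\theta$. By (F4), $\Lambda$ is 1-Lipschitz for the $L^1(\beta)$ norm.

Let $B$ range over a countable algebra that generates the Borel sets of $\Omega'$. By Proposition 1, the map
$$(\theta,w)\mapsto V(\mathbf 1_B\mathcal T_{\theta+w}+\mathbf 1_{B^c}\mathcal T_\theta)$$
has derivative $\Lambda(Jv+\mathbf 1_BJw)$ at $(\theta,0)$ in the direction $(v,w)$. Outside a further thin set, Lemma 4 gives

$$\Lambda(\mathbf 1_{B^c}Jv)=\Lambda(Jv)+\Lambda(-\mathbf 1_BJv),\qquad\Lambda(Jv)+\Lambda(-Jv)=0.$$

By approximation these identities hold for every Borel set $B$, and in particular for $B=A$.

By (12), the first identity reads $\inf b=\sup a+\inf b-\inf a$. So $a$ is constant on $\mathcal F^*_\theta$. The second then shows that $b$ is constant on $\Pi^*_\theta$. Therefore $L'(\theta;v)=a(f)+b(\pi)$ for every optimal pair. This expression is linear in $v$, so $L$ is differentiable at $\theta$, and (6) holds with $A$ in place of $A_f$.

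Finally, (11) and (F3) show that the two terms of (6) give the same contribution on $A_f\setminus A$. We may thus replace $A$ by $A_f$. ∎

### A.4 Arbitrary Measures

**Proof of Theorem 3.** Nullity is Rademacher's theorem. For meagreness, it suffices to show that, for each rational $v$, the derivative $L'(\theta;v)$ exists outside a meagre set. The Lipschitz bound then gives all directional derivatives outside a meagre set, and Lemma 4 gives differentiability, because thin sets are meagre.

Fix $v$ and work where Assumption 1 holds with one constant $\Delta$. Let $A_\theta=\mathcal T_\theta^{-1}(S)$, with $S$ as in (F3) for $X=\mathcal T_\theta$. Set
$$Q_s(f)=\frac1s\int_{A_\theta}(f\circ\mathcal T_{\theta+sv}-f\circ\mathcal T_\theta)\,d\beta.$$

*Step 1: outside a meagre set, $Q_s(f)$ converges as $s\downarrow0$, uniformly over 1-Lipschitz $f$.*

Fix $\eta>0$. A *label* consists of a rational $r>0$ and finitely many triples $(B_i,u_i,\mu_i)$, where:

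- the $B_i$ are disjoint sets from a fixed countable generating algebra;
- the $u_i$ are rational vectors with $|u_i|\le\Delta|v|+1$;
- the $\mu_i$ belong to a fixed countable set that is dense in total variation among the finite measures $\ll\alpha$.

Put $B=\bigcup_iB_i$. We say that $\theta$ has this label if $\beta(B\triangle A_\theta)\le\eta$ and

$$\sum_i\|(\mathcal T_\theta)_\#(\beta|_{B_i})-\mu_i\|\le2\eta,\qquad\sum_i\int_{B_i}|\mathcal T_{\theta+sv}-\mathcal T_\theta-su_i|\,d\beta\le\eta s\quad(0<s\le r).$$

There are countably many labels. Every $\theta$ has one, by (R1), approximation by simple functions, and the relation $(\mathcal T_\theta)_\#(\beta|_{A_\theta})\ll\alpha$.

Let $Z$ be the set of parameters with a given label. Put
$$G_f(\theta)=\int_Bf\circ\mathcal T_\theta\,d\beta,\qquad\phi_f(s)=\sum_i\int\big(f(x+su_i)-f(x)\big)d\mu_i,\qquad c=2\Delta|v|+3.$$
For $\theta\in Z$, small $s$ and 1-Lipschitz $f$, the label gives

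$$|G_f(\theta+sv)-G_f(\theta)-\phi_f(s)|\le c\eta s. \tag{13}$$

By continuity, (13) also holds on $\overline Z$.

Discard the boundary of $\overline Z$, which is nowhere dense. Every remaining $\theta\in Z$ has a segment $\theta+[0,s_0]v$ inside $\overline Z$. The function $\phi_f$ does not depend on the base point. So (13) shows that any two values of the derivative of $s\mapsto G_f(\theta+sv)$ on $(0,s_0)$ differ by at most $2c\eta$. Integrating, and replacing $B$ by $A_\theta$, we get
$$|Q_s(f)-Q_{s'}(f)|\le4c\eta\qquad(0<s,s'\le s_0)$$
for all 1-Lipschitz $f$.

Taking all labels and all $\eta=1/k$ proves the claim. The limit $Q(f)$ is continuous under uniform convergence on $\Omega$, since each $Q_s$ is.

*Step 2: the derivative exists at these parameters.* Let $X_{s,s'}$ equal $\mathcal T_{\theta+sv}$ on $A_\theta$ and $\mathcal T_{\theta+s'v}$ elsewhere. Write $V_{s,s'}=V(X_{s,s'})$. For any plan, put
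$$b(\pi)=\int_{\Omega\times A_\theta^c}\frac{\mathcal T_\theta(y)-x}{|\mathcal T_\theta(y)-x|}\cdot\mathcal T'_\theta(y;v)\,d\pi.$$

By (F3) and Lusin's theorem, this bounded integrand, extended by zero, is continuous on a compact product $K\times K'$ with $\alpha(K^c)+\beta(K'^c)$ arbitrarily small. Tietze extension then shows that $b$ is a uniform limit of weakly continuous functionals on plans. So $b$ is weakly continuous.

Let $f_s,\pi_s$ be optimal for $X_{s,s}$, and let $f,\pi$ be optimal for $X_{0,0}$. Using these as competitors in (2) gives

$$V_{s,s}-V_{0,s}\le-sQ_s(f_s),\qquad V_{0,s}-V_{0,0}\le s\,b(\pi)+o(s),$$
$$V_{s,0}-V_{0,0}\ge-sQ_s(f),\qquad V_{s,s}-V_{s,0}\ge s\,b(\pi_s)-o(s).$$

The last inequality uses convexity of the norm. Add the inequalities in each row, divide by $s$, and use (F2) and Step 1. The upper and lower limits agree, and
$$L'(\theta;v)=\sup_{f\in\mathcal F^*_\theta}\big(-Q(f)\big)+\min_{\pi\in\Pi^*_\theta}b(\pi).\qquad∎$$

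### A.5 Sharpness

**Proof of Theorem 4.** We use the mass type with $m=m_\beta$. The examples also serve for the distance type with $h\ge\operatorname{diam}\Omega$, since the two losses then differ by a constant [1, Corollary 2].

(a) Take $\alpha=\delta_a+\delta_{-a}$ with $a\ne0$, and $\beta=\delta_0$. Then $L(\theta)=\min(|\theta-a|,|\theta+a|)$, which is not differentiable on $a^\perp$.

(b) *Construction.* Let $\delta_j=2^{-j-7}$ and $D_j=\delta_1\cdots\delta_j$ for $j\ge1$. Choose powers of two $n_j$ such that $n_{j+1}\ge2n_j/\delta_j$ and $\omega(r)\ge r/D_j$ for $r<1/n_j$. Put $c(x)=\cos(2\pi x)$ and $w=1+c/2$.

Let $\rho$ be the 1-periodic Riesz product, that is, the weak limit of $\prod_{i\le k}w(n_ix)\,dx$ [15]. Its Fourier coefficients vanish except at the finite sums $\sum_i\epsilon_in_i$ with $\epsilon_i\in\{0,\pm1\}$, and $\widehat\rho(n_j)=1/4$. Since $n_{j+1}/n_j\to\infty$, each fixed $k\ge2$ has $\widehat\rho(kn_j)=0$ for large $j$. Hence the law of $n_jx$ modulo 1 under $\rho|_{[0,1)}$ converges weakly to $w(x)\,dx$.

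Set $\Theta=(-1,2)$, $\Omega=[-3,3]$, $\beta=\rho|_{[-2,1]}$ and $\alpha=\frac54\rho|_\Omega$. Let $Z$ be the set of $\theta\in[0,1)$ whose $j+7$ binary digits after position $\log_2n_j$ vanish for every $j$. Thus $\operatorname{dist}(n_j\theta,\mathbb Z)\le\delta_j$ on $Z$.

*Size of $Z$.* Choosing the remaining digits by fair coin tosses defines a probability measure $\nu$ on $Z$. A dyadic interval of length $1/n_{j+1}$ has $\nu$-mass at most $1/(n_{j+1}D_j)$. An interval of length $r\in[1/n_{j+1},1/n_j)$ meets at most $3rn_{j+1}$ such dyadic intervals. Its mass is therefore at most $3r/D_j\le3\omega(r)$. It follows that $\mathcal H^\omega(Z)\ge1/3$.

*Failure of the derivative.* Fix $\theta\in Z$ and $s\in\{0,\,1/n_j,\,1/(2n_j)\}$. We have $n_is\in\mathbb Z$ for $i>j$, and $\sum_{i<j}n_is\to0$ as $j\to\infty$. Also $|(\log w)'|\le2\pi$ and $2\pi\sum_i\delta_i<\log1.1$. Compare the partial products factor by factor and pass to the limit. For large $j$, the translate $\rho_{\theta+s}$ of $\rho$ by $\theta+s$ satisfies

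$$\frac1{1.1}\,\frac{w(n_j(x-s))}{w(n_jx)}\,\rho\ \le\ \rho_{\theta+s}\ \le\ 1.1\,\frac{w(n_j(x-s))}{w(n_jx)}\,\rho. \tag{14}$$

For $s=0$ and $s=1/n_j$, this gives $\beta_{\theta+s}\le\alpha$. Hence $L(\theta)=L(\theta+1/n_j)=0$.

For $s=1/(2n_j)$, the ratio in (14) is at least $5/3$ where $c(n_jx)\le-1/2$. On that part of $[0,1]$, we get $\beta_{\theta+s}\ge\frac32\rho$, and so $\beta_{\theta+s}-\alpha\ge\frac14\rho$. Test (2) with the non-positive 1-Lipschitz function
$$f(x)=-\frac1{2\pi n_j}\Big(-c(n_jx)-\frac12\Big)_+\mathbf 1_{[0,1]}(x).$$
This yields
$$\frac{L(\theta+s)}{s}\ge\frac1{4\pi}\int_0^1\Big(-c(n_jx)-\frac12\Big)_+d\rho\ \longrightarrow\ \frac1{4\pi}\int_0^1\Big(-c-\frac12\Big)_+w\,dx>0.$$

The right difference quotients at $\theta$ vanish along one sequence and stay bounded away from zero along another. So $L'(\theta;1)$ does not exist for any $\theta\in Z$. ∎
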